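\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\hV}{\hat V}
\newcommand{\hE}{\hat E}
\newcommand{\rn}[1]{\|#1\|_{2\to\infty}}

\begin{document}
\title{Eigenvector Deviations for Mixed Memberships\\ from a Linear Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the row-wise eigenspace bound with which Mao, Sarkar and Chakrabarti obtained per-node guarantees for the Mixed Membership Stochastic Blockmodel (MMSB). Bounds of this kind are usually proved by counting paths in high moments of the noise matrix, or by perturbing the eigenspaces of $n$ auxiliary matrices. We give a proof that needs neither. We multiply the population eigenvectors repeatedly by the noise matrix, and compare the result with a copy in which one row is erased after every step. The distance between the two obeys a one-line recursion, and a geometric series then gives the theorem. The only results we quote for this are the inequalities of Weyl and Bernstein, the latter in matrix form. The argument covers every low rank edge probability matrix, with eigenvalues of either sign and any condition number. It yields the original theorem with weaker assumptions and a smaller error bound.
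\end{abstract}

\section{Introduction}
Communities in a network tend to overlap. A researcher may publish in several fields, and one would like to learn from the co-authorship graph how her work is divided among them. An error bound averaged over the graph says little about any one person, so it is natural to ask for a guarantee that holds at every node.

The Mixed Membership Stochastic Blockmodel (MMSB)~\cite{airoldi} is a standard setting for this question. Each of $n$ nodes has a probability vector $\theta_i\in\R^K$ of memberships, and these vectors are the rows of a matrix $\Theta$. The symmetric adjacency matrix $A$ is generated by
\begin{equation}\label{eq:model}
P=\rho\,\Theta B\Theta^T,\qquad A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(P_{ij})\quad\text{independently for } i\le j.
\end{equation}
Here $B\in[0,1]^{K\times K}$ is symmetric with largest entry $1$, and $\rho$ sets the sparsity. We regard $\Theta$ as fixed; if it is random, we condition on it.

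Let $V$ and $\hV$ hold the $K$ leading eigenvectors of $P$ and $A$. The main theorem of Mao, Sarkar and Chakrabarti~\cite[Theorem~3.1]{msc} bounds every row of $\hV\hV^T-VV^T$, for degrees as small as a power of $\log n$. Its proof sorts the eigenvalues of $P$ into bins, integrates a resolvent around each bin, and expands in powers of the noise $W=A-P$. The entries of $W^tV$ are then bounded by adapting a lemma of Erd\H{o}s, Knowles, Yau and Yin~\cite[Lemma~7.10]{ekyy}, which rests on a multigraph count of the terms in a high moment.

Eldridge, Belkin and Wang~\cite{ebw} and Cape, Tang and Priebe~\cite{ctp} expand the eigenvectors directly in a Neumann series, and we use the same expansion. It avoids contours, but their bounds on the powers of $W$ again come from moment counting. So do the later refinements of Yan and Levin~\cite{yl}.

A second approach is the leave-one-out analysis of Abbe, Fan, Wang and Zhong~\cite{afwz}, sharpened by Lei~\cite{lei} and presented in textbook form in~\cite[Chapter~4]{ccfm}. For each node it forms an auxiliary matrix that does not depend on that node's edges, and compares its eigenspace with that of $A$ by the Davis--Kahan theorem. Bhardwaj and Vu~\cite{bv} iterate this construction, leaving out growing sets of nodes. For the MMSB, Qing~\cite{qing} has already improved the powers of $K$ and $\log n$ in~\cite{msc}, and we claim no priority for the rate.

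Leave-one-out sequences have also been used to study iterative algorithms, for example by Zhong and Boumal~\cite{zb} and by Bao, Han and Xu~\cite{bhx}. Han~\cite[Section~8]{han} uses them to show that first order iterations driven by a random matrix stay delocalized. This is the closest antecedent we know of our key lemma, and the idea of following an iteration alongside a leave-one-out copy belongs to this line of work. Our observation is that, for the linear iteration $X\mapsto WX$, the idea takes a few lines and supplies all that the Neumann series needs, even for sparse graphs.

We obtain the following.

\smallskip\noindent
{\bf Powers of the noise:} Lemma~\ref{lem:powers} bounds the rows of $W^tV$ for all $t$ at once, through a single recursion $d_{t+1}\le 3Ld_t$. It replaces the moment count.

\smallskip\noindent
{\bf Eigenspace bound:} Summing a geometric series gives Theorem~\ref{thm:main}, which contains the theorem of~\cite{msc} at full strength (Corollary~\ref{cor:mmsb} and Remark~\ref{rem:full}). The complete proof is in Sec~\ref{sec:analysis}.

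\smallskip\noindent
{\bf Node-wise estimation:} The decomposition used in the proof also gives a short derivation of the bounds of~\cite{msc} on the estimated model parameters (Theorem~\ref{thm:est}).

\begin{table}[t]
\centering\small
\caption{Notation. Eigenvalues are called leading if they are largest in absolute value.}\label{tab:not}
\smallskip
\begin{tabular}{|l|l||l|l|}
\hline
$V,\hV$ & $K$ leading eigenvectors of $P$, $A$ & $W$ & $A-P$\\
$E,\hE$ & Diagonal matrices of their eigenvalues & $L$ & $4\sqrt{n\rho\log n}$\\
$\lambda^*(X)$ & $K$th largest singular value of $X$ & $\mu$ & $\rn{V}$\\
$\tau_1,\tau_K$ & Largest, smallest eigenvalue of $\Theta^T\Theta$ & $\kappa$ & $\tau_1/\tau_K$\\
\hline
\end{tabular}
\end{table}

\section{Notations, Population Structure and Algorithm}\label{sec:setup}
Throughout, $n\ge2$, $e_i$ is the $i$th standard basis vector, and $V,\hV\in\R^{n\times K}$ have orthonormal columns. We write $\|X\|$ for the operator norm, $\|X\|_F$ for the Frobenius norm, and $\rn{X}=\max_i\|e_i^TX\|$ for the largest row norm. We often use the immediate inequalities
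\[
\rn{X}\le\|X\|,\qquad \rn{XY}\le\rn{X}\|Y\|.
\]
The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. Table~\ref{tab:not} defines the remaining notation.

\subsection{Population eigenvectors}
Node $i$ is pure if $\theta_i$ is a standard basis vector. For the MMSB we make the identifiability assumption of~\cite{msc}.

\begin{assumption}\label{as:id}
The matrix $B$ is nonsingular, and every community has a pure node.
\end{assumption}

The model enters the eigenspace bound only through two elementary estimates. Both appear in~\cite{msc}, and we include a proof.

\begin{lem}\label{lem:pop}
Under Assumption~\ref{as:id}, $P$ has rank $K$, $\lambda^*(P)\ge\rho\lambda^*(B)\tau_K$, and $\mu\le\tau_K^{-1/2}$.
\end{lem}
\begin{proof}
The pure nodes make $G=\Theta^T\Theta$ invertible. The matrix $U=\Theta G^{-1/2}$ has orthonormal columns, and $P=U(\rho G^{1/2}BG^{1/2})U^T$. All singular values of the middle factor are at least $\rho\lambda^*(B)\tau_K>0$. This gives the first two claims, and also $VV^T=UU^T$. Hence $\|e_i^TV\|=\|\theta_i^TG^{-1/2}\|\le\tau_K^{-1/2}$, because $\|\theta_i\|\le1$.
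\end{proof}

\subsection{Algorithm}
The successive projection algorithm (SPA)~\cite{gv} selects a row of largest norm, projects all rows onto its orthogonal complement, and repeats until $K$ indices have been selected. Run it on $\hV$, and let $\hV_p\in\R^{K\times K}$ consist of the rows of $\hV$ with these indices. The estimates are
\begin{equation}\label{eq:est}
\hat\Theta=\hV\hV_p^{-1},\qquad \hat\rho\hat B=\hV_p\hE\hV_p^T.
\end{equation}
This is the algorithm SPACL in the form analyzed in~\cite{msc}, that is, without pruning and before the rows of $\hat\Theta$ are normalized.

\section{Main results}
We first state the eigenspace bound for a general low rank matrix and specialize it to the MMSB. We then turn to the estimates~\eqref{eq:est}.

\subsection{Row-wise eigenvector error bounds}
\begin{assumption}\label{as:gap}
$\lambda^*(P)\ge 28\sqrt{n\rho\log n}$, or equivalently $\lambda^*(P)\ge7L$.
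\end{assumption}

\begin{thm}[Row-wise eigenspace error]\label{thm:main}
Let $P$ be any symmetric $n\times n$ matrix of rank $K$ whose entries are probabilities bounded by $\rho$. Let $A$ be symmetric, with independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i\le j$. Under Assumption~\ref{as:gap}, with probability at least $1-3n^{-3}$,
\[
\rn{\hV\hV^T-VV^T}\le\frac{42\sqrt{n\rho\log n}}{\lambda^*(P)}\,\rn{V}.
\]
\end{thm}

The proof is in Sec~\ref{sec:analysis}. In the model~\eqref{eq:model} we have $0\le P_{ij}\le\rho$, so substituting Lemma~\ref{lem:pop} gives the following.

\begin{cor}[MMSB]\label{cor:mmsb}
Under Assumptions~\ref{as:id} and~\ref{as:gap}, with probability at least $1-3n^{-3}$,
\begin{equation}\label{eq:eps}
\max_i\|e_i^T(\hV\hV^T-VV^T)\|\le\epsilon:=\frac{42\sqrt{n\log n}}{\sqrt\rho\,\lambda^*(B)\,\tau_K^{3/2}}.
\end{equation}
\end{cor}

\begin{rem}[Recovering the theorem of~\cite{msc}]\label{rem:full}
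Theorem~3.1 of~\cite{msc} requires Assumption~\ref{as:id}, $n\rho=\Omega(\log n)$, $\tau_K\ge1/\rho$, and $\lambda^*(P)\ge4\sqrt{n\rho}(\log n)^\xi$ for a constant $\xi>1$. It concludes that, with probability $1-O(Kn^{-2})$, the left side of~\eqref{eq:eps} is
\[
\tilde O\left(\frac{\psi(P)\sqrt{Kn}}{\sqrt\rho\,\lambda^*(B)\,\tau_K^{3/2}}\right).
\]
The factor $\psi(P)$ is a sum of nonnegative terms, one for each bin of eigenvalues~\cite[Definition~5.1]{msc}. The first term is the squared ratio of the largest to the smallest eigenvalue in the first bin, so $\psi(P)\ge1$. The hypothesis on $\lambda^*(P)$ implies Assumption~\ref{as:gap} once $(\log n)^{\xi-1/2}\ge7$, and the finitely many smaller $n$ are absorbed by the constant in $O(Kn^{-2})$.

Corollary~\ref{cor:mmsb} therefore implies that theorem. It also removes the factor $\psi(P)\sqrt K$ and the condition $\tau_K\ge1/\rho$. In the same way, Theorem~\ref{thm:main} implies the general low rank version in the appendix of~\cite{msc}, since $\mu\le\sqrt K\max_{i,k}|V_{ik}|$.
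\end{rem}

\begin{rem}[Comparison to~\cite{afwz,lei,ccfm}]
In these proofs the auxiliary objects are eigenspaces. Each needs a spectral gap, an alignment with $V$, and a Davis--Kahan estimate. The unknown row-wise error then reappears in its own bound and has to be solved for. Our auxiliary objects are explicit matrix products, and one exact identity, Eq~\eqref{eq:step}, takes the place of these steps. Those works do prove more in other directions. For example, \cite{afwz,lei} treat partial eigenspaces, and~\cite{lei} allows gaps of order $\sqrt{n\rho}$ in some regimes.
\end{rem}

\subsection{Consistency of estimated quantities}
\begin{thm}\label{thm:est}
Let $K\ge2$, let Assumptions~\ref{as:id} and~\ref{as:gap} hold, and suppose that $\kappa\sqrt{K\tau_1}\,\epsilon\le1/800$. With probability at least $1-3n^{-3}$ there is a permutation matrix $\Pi$ for which
\[
\rn{\hat\Theta-\Theta\Pi}=O\big(\sqrt{\tau_1}\,\kappa\,\epsilon\big),\qquad
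\frac1\rho\|\hat\rho\hat B-\rho\Pi^TB\Pi\|_F=O\left(\frac{\kappa\sqrt K\,n}{\sqrt{\tau_K}}\,\epsilon\right).
\]
The implied constants are absolute.
\end{thm}

These are the bounds of~\cite[Theorem~3.5]{msc}, with our smaller $\epsilon$. The condition on $\epsilon$ says that $\lambda^*(B)$ is at least a constant times $\kappa^{3/2}\sqrt{Kn\log n}/(\sqrt\rho\,\tau_K)$. The corresponding requirement in~\cite{msc} is $\lambda^*(B)=\tilde\Omega\big(\psi(P)\kappa^{3/2}K\sqrt n/(\sqrt\rho\,\tau_K)\big)$. We prove Theorem~\ref{thm:est} in the Appendix.

\section{Analysis}\label{sec:analysis}
The proof of Theorem~\ref{thm:main} has two steps. We show that the rows of $W^tV$ grow at most geometrically in $t$, and then we write $\hV$ as a series in these matrices. The hypotheses of Theorem~\ref{thm:main} are in force throughout this section.

\subsection{Powers of the Noise Matrix}
Our one probabilistic tool is the following.

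\begin{lem}[Matrix Bernstein inequality, {\cite[Theorem~1.6]{tropp}}]\label{lem:bern}
Let $Z_k$ be finitely many independent, mean zero, $m_1\times m_2$ random matrices with $\|Z_k\|\le1$. If $\|\sum_k\mathbb EZ_kZ_k^T\|\le\sigma^2$ and $\|\sum_k\mathbb EZ_k^TZ_k\|\le\sigma^2$, then for all $s>0$,
\[
\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\ge s\Big)\le(m_1+m_2)\exp\left(-\frac{s^2/2}{\sigma^2+s/3}\right).
\]
\end{lem}

Take $\sigma^2=n\rho$, $s=L$ and $m_1,m_2\le n$. Since $L\le\lambda^*(P)\le\|P\|\le n\rho$, the right side is at most $2ne^{-6\log n}=2n^{-5}$. Hence, for each $i$ and each fixed $X\in\R^{n\times K}$,
\begin{equation}\label{eq:conc}
\mathbb P\big(\|W\|>L\big)\le2n^{-5},\qquad \mathbb P\big(\|e_i^TWX\|>L\rn{X}\big)\le2n^{-5}.
\end{equation}
For the first bound, the summands are $W_{jk}(e_je_k^T+e_ke_j^T)$ for $j<k$ and $W_{jj}e_je_j^T$. Their expected squares add up to a diagonal matrix with entries $\sum_k\mathbb EW_{jk}^2\le n\rho$. For the second, we may assume $X\neq0$ and scale so that $\rn X=1$. The summands are then $Z_j=W_{ij}e_j^TX$, and $\sum_j\mathbb E\|Z_j\|^2\le n\rho$.

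We would like to apply the second bound to $X=W^tV$, but this matrix depends on row $i$ of $W$. Erasing row $i$ of the iterate at every step removes the dependence.

\begin{lem}\label{lem:powers}
With probability at least $1-3n^{-3}$, we have $\|W\|\le L$ and
\[
\rn{W^tV}\le(3L)^t\mu\qquad\text{for all }t\ge0.
\]
\end{lem}
\begin{proof}
Let $D_i=I-e_ie_i^T$, and define
\[
X_{i,0}=D_iV,\qquad X_{i,t+1}=D_iWX_{i,t}.
\]
Then $X_{i,t}=(D_iWD_i)^tD_iV$, which is independent of row $i$ of $W$. Apply~\eqref{eq:conc} conditionally on $X_{i,t}$ and take a union bound. Outside an event of probability $2(n^2+1)n^{-5}\le3n^{-3}$,
\begin{equation}\label{eq:good}
\|W\|\le L,\qquad \|e_i^TWX_{i,t}\|\le L\rn{X_{i,t}}\quad\text{for all $i$ and all $0\le t<n$}.
\end{equation}
Assume~\eqref{eq:good}, and put
\[
d_t=\max_i\|W^tV-X_{i,t}\|,\qquad\text{so that } d_0=\mu.
\]
Row $i$ of $X_{i,t}$ is zero, so row $i$ of $W^tV$ has norm at most $d_t$. This holds for every $i$. Therefore
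\begin{equation}\label{eq:rows}
\rn{W^tV}\le d_t,\qquad \rn{X_{i,t}}\le\rn{W^tV}+d_t\le2d_t.
\end{equation}
By the definition of $X_{i,t+1}$,
\begin{equation}\label{eq:step}
W^{t+1}V-X_{i,t+1}=W(W^tV-X_{i,t})+e_ie_i^TWX_{i,t}.
\end{equation}
Taking norms and using~\eqref{eq:good} and~\eqref{eq:rows}, we get
\[
d_{t+1}\le Ld_t+2Ld_t=3Ld_t\qquad(0\le t<n).
\]
With~\eqref{eq:rows}, this proves the claim for $t\le n$. For $t>n$ it follows from $\rn{W^tV}\le L^t$, because $\mu\ge n^{-1/2}\ge3^{-t}$.
\end{proof}

\subsection{Row-wise Concentration of the Eigenspace}
The rest of the argument is deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:powers}, and set
\[
\delta=\frac{L}{\lambda^*(P)-L}\le\frac{7L}{6\lambda^*(P)}\le\frac16 .
\]
Weyl's inequality for singular values gives $\lambda^*(A)\ge\lambda^*(P)-\|W\|$. So $\hE$ is invertible and $L\|\hE^{-1}\|\le\delta$. Since $A=VEV^T+W$, the equation $\hV=A\hV\hE^{-1}$ reads
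\begin{equation}\label{eq:split}
\hV=VM+R,\qquad M=EV^T\hV\hE^{-1},\qquad R=W\hV\hE^{-1}.
\end{equation}
Here $\|R\|\le\delta$, and hence $\|M\|=\|\hV-R\|\le7/6$. Bounding $M$ as a whole in this way keeps the condition number of $P$ out of the proof.

By~\eqref{eq:split}, $R=W(VM+R)\hE^{-1}$. Iterating this identity $m$ times leaves the remainder $W^mR\hE^{-m}$, of norm at most $\delta^{m+1}$. Thus $R=\sum_{t\ge1}W^tVM\hE^{-t}$, and Lemma~\ref{lem:powers} gives
\begin{equation}\label{eq:R}
\rn R\le\frac76\,\mu\sum_{t\ge1}(3\delta)^t\le7\delta\mu.
\end{equation}

It remains to pass to projections. We have $(I-VV^T)\hV=(I-VV^T)R$, so
\begin{equation}\label{eq:proj}
\hV\hV^T-VV^T=R\hV^T-VV^TR\hV^T-VV^T(I-\hV\hV^T).
\end{equation}
Also, since $V^T\hV$ is a square matrix,
\begin{equation}\label{eq:angle}
\|V^T(I-\hV\hV^T)\|^2=1-\lambda^*(V^T\hV)^2=\|(I-VV^T)\hV\|^2\le\|R\|^2\le\delta^2.
\end{equation}
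The three terms in~\eqref{eq:proj} therefore have row norms at most $7\delta\mu$, $\delta\mu$ and $\delta\mu$. Finally, $9\delta\le21L/(2\lambda^*(P))=42\sqrt{n\rho\log n}/\lambda^*(P)$.
\end{proof}

\section{Conclusion}
We have derived the row-wise eigenspace bound for the MMSB from Bernstein's inequality, Weyl's inequality, a linear recursion and a geometric series. The saving comes from applying the leave-one-out idea to the powers of the noise. There the copy for node $i$ vanishes in row $i$, so one sequence $d_t$ controls both the size of the rows and the cost of leaving a node out. The resulting bound has explicit constants, involves no condition number, and leads directly to node-wise guarantees for the estimated memberships.

\section*{Appendix}
\appendix
\section{Proof of Theorem~\ref{thm:est}}
As in~\cite{msc}, we combine the eigenvector bound with the stability theorem for SPA, which we state for rows. Nothing in this appendix is used for Theorem~\ref{thm:main}.

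\begin{lem}[{\cite[Theorem~3]{gv}}]\label{lem:spa}
Let $K\ge2$, and let the rows of $\Theta\in\R^{n\times K}$ be probability vectors that include all $K$ standard basis vectors. Let $Y\in\R^{K\times K}$ be nonsingular, and put $\gamma=1+80\rn{Y}^2/\lambda^*(Y)^2$. Suppose that $\rn R\le\epsilon$ and
\[
\gamma\epsilon<\lambda^*(Y)\min\Big(\frac1{2\sqrt{K-1}},\frac14\Big).
\]
Then the $K$ rows of $\Theta Y+R$ selected by SPA are, in some order, within distance $\gamma\epsilon$ of the $K$ rows of $Y$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
We keep the event and notation of the proof of Theorem~\ref{thm:main}. By Lemma~\ref{lem:pop}, $9\delta\le\epsilon\sqrt{\tau_K}$, and so $\rn R\le\epsilon$ by~\eqref{eq:R}. Eq~\eqref{eq:split} can be written as
\[
\hV=\Theta Y+R,\qquad Y=\rho B\Theta^T\hV\hE^{-1}.
\]
All singular values of $\Theta Y=\hV-R$ lie in $[5/6,7/6]$. Hence
\[
\lambda^*(Y)\ge\frac5{6\sqrt{\tau_1}},\qquad \|Y\|\le\frac7{6\sqrt{\tau_K}},\qquad \gamma\le160\kappa.
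\]
By hypothesis, $160\kappa\epsilon\le1/(5\sqrt{K\tau_1})<\lambda^*(Y)/(4\sqrt K)$, so Lemma~\ref{lem:spa} applies. Relabel the communities so that the resulting permutation is the identity, and put $F=\hV_p-Y$. Then $\rn F\le160\kappa\epsilon$ and $\|F\|_F\le160\kappa\sqrt K\epsilon\le1/(5\sqrt{\tau_1})$. It follows that $\|\hV_p^{-1}\|\le2\sqrt{\tau_1}$ and $\|\hV_p\|\le2/\sqrt{\tau_K}$.

\smallskip\noindent
{\em Bound on $\hat\Theta$.} We have $\hat\Theta-\Theta=(R-\Theta F)\hV_p^{-1}$. Each row of $\Theta F$ is a convex combination of rows of $F$, so
\[
\rn{\hat\Theta-\Theta}\le2\sqrt{\tau_1}\,(1+160\kappa)\,\epsilon.
\]

\smallskip\noindent
{\em Bound on $\hat B$.} Write
\[
\hat\rho\hat B-\rho B=F\hE\hV_p^T+Y\hE F^T+(Y\hE Y^T-\rho B).
\]
Since $\|\hE\|\le\|P\|+L\le2n\rho$, the first two terms have Frobenius norm $O(\kappa\sqrt K\,n\rho\,\epsilon/\sqrt{\tau_K})$. For the last term, the identities $\Theta Y\hE=P\hV$ and $\Theta Y=\hV-R$ give
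\[
\Theta(Y\hE Y^T-\rho B)\Theta^T=-P(I-\hV\hV^T)-P\hV R^T.
\]
By~\eqref{eq:angle}, the right side has operator norm at most $2n\rho\delta$. Therefore
\[
\|Y\hE Y^T-\rho B\|_F\le\frac{2\sqrt K\,n\rho\,\delta}{\tau_K}\le\frac{\sqrt K\,n\rho\,\epsilon}{\sqrt{\tau_K}}.
\]
Adding the three bounds and dividing by $\rho$ completes the proof.
\end{proof}

\end{document}
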